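# Seeding from Pilot Cascades of Mismatched Contagiousness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose $k$ seeds in an unknown undirected network of $n$ nodes for an independent cascade with probability $p$. The only data are the final adopter sets of pilot cascades, run from random nodes with a different probability $p'$. Both probabilities are known constants in $(0,1)$. The goal is an expected spread of $\mu\,\mathsf{OPT}-\epsilon n$, for fixed $0<\mu\le1$ and $0<\epsilon<\mu^2/4$. For one seed and $p'=p$, it is known that $O(\log n)$ pilot cascades suffice. We show that any $p'>p$ raises this number to $\exp(\Theta(n/\log n))$. More generally, for $k\le n/\log^2n$ the number is $\exp(\Theta(s/\log s))$, where $s=n/k$. If instead $p'<p$, then $O(n^2\log^6n)$ cascades suffice for every $k$, and no exponent below $2$ works for all such pairs. Our upper bounds concern the number of cascades and allow unlimited computation. Eckles, Esfandiari, Mossel and Rahimian showed that edge data collected at too high a probability can be corrected afterwards. For adopter data, too high a probability is the expensive mistake.

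## 1. Introduction

A firm or health agency that does not know its social network can learn where to seed by running a pilot. It hands coupons to random people and records who eventually adopts. Eckles et al. (2022) call each such record an *influence sample*. They prove that $O_\epsilon(k^2\log n)$ samples give $k$ seeds with expected spread $(1-1/e)\mathsf{OPT}-\epsilon n$ on every undirected graph. This guarantee requires the pilot and the campaign to have the same cascade probability. A coupon, however, need not spread as readily as the product it promotes.

The same authors examine such a discrepancy for their other source of information, edge queries. They show that approximation can be impossible when the campaign probability $p$ is never learned (their Theorem 8). They also give a remedy for the case where $p$ is learned after data collection: probe with some $p'>p$, then thin the recorded edges (their Section 3.5). An influence sample records no edges, so there is nothing to thin. We ask whether any other correction is possible, and at what cost.

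Section 2 sets up the problem and the tools. Section 3 treats $p'>p$ and contains the main result. Section 4 treats $p'<p$, and Section 5 concludes. Appendix A credits the techniques we borrow, and Appendix B contains the proofs.

### 1.1. Main contributions

Throughout, the algorithm knows both $p$ and $p'$ and sees nothing of the graph except the samples. Our main result shows that the guarantee for influence samples cannot be extended to a more contagious pilot, and determines the order of the exponent in the resulting cost (Theorems 1 and 3).

> **Sample complexity with a more contagious pilot.** Fix $0<p<p'<1$, $0<\mu\le1$ and $0<\epsilon<\mu^2/4$, and let $s=n/k$ be large enough. A $\mu\,\mathsf{OPT}-\epsilon n$ guarantee requires $\exp(\Omega(s/\log s))$ influence samples. Conversely, $n^4\exp(O(s/\log s))$ samples suffice for $\mathsf{OPT}-\epsilon n$.

The obstruction persists when the discrepancy vanishes polynomially. With one seed, $p=\frac12-n^{-1/4}$ and $p'=\frac12+n^{-1/4}$, more than $\exp(n^{1/8})$ samples are needed (Theorem 2).

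A less contagious pilot may produce only tiny cascades on a network where the campaign would reach almost everyone. Nevertheless, this direction costs only polynomially many samples (Theorems 4 and 5).

> **Sample complexity with a less contagious pilot.** Fix $0<p'<p<1$, and $\mu,\epsilon$ as above. For every $k$, $O(n^2\log^6n)$ samples suffice for $\mathsf{OPT}-\epsilon n$. If $r=\log(1-p)/\log(1-p')$ is not an integer, then a $\mu\,\mathsf{OPT}-\epsilon n$ guarantee for $k=1$ requires $n^{1+1/r-o(1)}$ samples.

Since $r\to1$ as $p'\uparrow p$, the exponent $2$ is the smallest that holds for all $p'<p$.

### 1.2. Related work

The closest work is Eckles et al. (2022). Their hardness result for discrepancy arises because the best seeds depend on an unknown $p$, which is also the concern of robust influence maximization (Chen et al. 2016, He and Kempe 2016). That difficulty disappears once $p$ is known. Ours arises because the data conceal the graph.

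Borgs et al. (2014), Sadeh et al. (2020) and Spaeh et al. (2026) bound the number of samples needed when samples come from the diffusion being optimized. Chen et al. (2021) seed unknown networks using cascades with timestamps. Without timestamps, Amin et al. (2014) learn trees, Hoffmann and Caramanis (2019) learn graphs of bounded degree, and Narasimhan et al. (2015) learn the influence function of the observed diffusion. We place no restriction on the graph and must predict a diffusion that is never observed. Balkanski et al. (2017) prove hardness when only the values of sampled sets are seen. Our samples identify every adopter, and the hardness is caused entirely by $p'\ne p$.

## 2. Problem setup and preliminary results

Let $G$ be a simple undirected graph on $V=\{1,\dots,n\}$. At cascade probability $\rho$, each edge is *active* independently with probability $\rho$. The components of the active edges are the *clusters*, and they form a random partition $\Pi_G^\rho$ of $V$. A seed set $A$ reaches the clusters that meet it (Kempe et al. 2003). Let $\Gamma(A)$ be the expected number of nodes reached at probability $p$, and let $\mathsf{OPT}=\max_{|A|\le k}\Gamma(A)$.

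**Definition 1 (Influence sample).** An influence sample at $p'$ consists of a uniformly random node and its cluster in a fresh copy of $\Pi_G^{p'}$.

**Definition 2 (Sample complexity).** $N^\star$ is the least $N$ for which some randomized algorithm, given $N$ independent influence samples at $p'$, outputs a set $A$ of at most $k$ seeds with $\mathbb E\,\Gamma(A)\ge\mu\,\mathsf{OPT}-\epsilon n$ on every graph on $V$.

We write $s=n/k$, and $e_G(S,U)$ for the number of edges between disjoint sets $S$ and $U$. Total variation distance is $\mathrm{TV}$, and squared Hellinger distance is $\mathrm{Hel}^2(P,Q)=1-\sum\sqrt{PQ}$. Logarithms are natural. Constants may depend on the fixed parameters, but not on $n$, $k$ or $G$.

Our lower bounds assume $\epsilon<\mu^2/4$. For $k=1$ this cannot be relaxed, because a uniformly random seed uses no samples and has expected spread
$$\frac1n\,\mathbb E\sum_{S\in\Pi_G^p}|S|^2\ \ge\ \frac{\mathsf{OPT}^2}{n}\ \ge\ \mu\,\mathsf{OPT}-\frac{\mu^2n}{4}.$$

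### 2.1. A template for hard examples

A graph with two terminals *conducts* if active edges connect the terminals. Our examples use a classical network that conducts at one probability and not at another.

**Lemma 1 (Amplifiers).** *Fix $0<\alpha<\beta<1$. For all integers $\ell,w\ge1$, there is a simple graph with $O(\ell w)$ nodes and two nonadjacent terminals that conducts with probability at most $we^{-\ell}$ at $\alpha$, and at least $1-\ell e^{-w}$ at $\beta$.*

For an integer $m$, put
$$b=\lfloor s/(m+1)\rfloor,\qquad g=\lfloor\mu m/2\rfloor,\qquad \gamma=m^{-2}.$$
A *ring* consists of $m$ cliques of $b$ nodes in cyclic order, with a *link* between each consecutive pair. A link has at most $b/m$ private nodes. Its edges lie among those nodes and its two cliques, and it conducts if its active edges join the two cliques. Each link has an *on* version and an *off* version on the same nodes. Either version may be random, independently across links.

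The *ring network* consists of $k$ disjoint rings, padded to $n$ nodes with isolated nodes. In each ring, a uniformly random arc of $g$ consecutive links is on, and the other links are off. Good seeding requires finding the arcs.

**Lemma 2 (Hidden arcs).** *Fix $0<\mu\le1$ and $0<\epsilon<\mu^2/4$. There is $m=m(\mu,\epsilon)$ such that $N^\star>N$ whenever $b\ge m$ and the following hold.*

*(i) At $p$, each clique is connected with probability at least $1-\gamma$. An on link conducts with probability at least $1-\gamma$, and an off link with probability at most $\gamma$.*

*(ii) For every choice of arcs, the law of $N$ samples at $p'$ is within total variation distance $\gamma$ of their law when all links are off.*

### 2.2. Fitting a graph to influence samples

Each sample shows only one cluster. Both upper bounds rest on the fact that the law of a single cluster stably determines the law of the whole partition, at the pilot probability and at every larger one.

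**Lemma 3 (From one cluster to all clusters).** *Fix $0<p'<1$, and let $n\ge3$ and $0<\eta\le1$. Suppose the laws of one influence sample at $p'$ on graphs $G$ and $H$ have squared Hellinger distance at most $\eta/(2n)$. Then for every $\rho\in[p',1)$,*
$$\mathrm{TV}(\Pi_G^\rho,\Pi_H^\rho)\le C_0\sqrt\eta\,\log^2(n/\eta),\tag{1}$$
*where $C_0$ depends only on $p'$.*

We apply this to a graph $H$ of maximum likelihood in a class $\mathcal H$ that contains $G$. By Markov's inequality for the square root of the likelihood ratio, a fixed graph is at least as likely as $G$ with probability at most $(1-\mathrm{Hel}^2)^N$. A union bound gives
$$\mathbb P[\text{(1) fails for some }\rho\in[p',1)]\le|\mathcal H|\,e^{-N\eta/(2n)}.\tag{2}$$

## 3. Approximation guarantees with a more contagious pilot

We begin with the hard example. Every link contains an amplifier of length about $\log s$ and width about $s/\log s$. An on link also contains all edges between its two cliques. In the campaign, the amplifiers almost never conduct, so the extra edges decide where to seed. In the pilot, the amplifiers fail with probability $\exp(-\Omega(s/\log s))$. Outside an event that rare, the extra edges join nodes that are already connected and leave no trace in the sample.

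**Theorem 1.** *Fix $0<p<p'<1$, $0<\mu\le1$ and $0<\epsilon<\mu^2/4$. There are $c,s_0>0$ such that $N^\star>\exp(cs/\log s)$ whenever $s\ge s_0$.*

A more economical amplifier handles a vanishing discrepancy.

**Theorem 2.** *Fix $0<\mu\le1$ and $0<\epsilon<\mu^2/4$. Let $k=1$, $p=\frac12-n^{-1/4}$ and $p'=\frac12+n^{-1/4}$. Then $N^\star>\exp(n^{1/8})$ for all large $n$.*

The rest of this section shows that the exponent in Theorem 1 has the right order. We learn the cuts with $O(s/\log s)$ edges, and show that larger cuts hardly matter to the campaign.

### 3.1. Recovering the small cuts

For an integer $M\ge1$, put two nodes in the same *$M$-class* if no cut with fewer than $M$ edges separates them.

**Lemma 4 (Recovering the classes).** *If $\mathrm{TV}(\Pi_G^{p'},\Pi_H^{p'})<p'(1-p')^{2M}$, then $G$ and $H$ have the same $M$-classes, and the same number of edges between any two distinct classes.*

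### 3.2. Gluing the classes

The edges inside a class remain unknown, so we treat each class as though it always adopts together. Let $\Gamma^*$ be the influence function at $p$ after the nodes of each class are joined by permanently active edges. It is monotone and submodular, satisfies $\Gamma^*\ge\Gamma$, and is determined by the information in Lemma 4.

Call a cluster *broken* if it is not a union of $M$-classes. Gluing changes only the broken clusters. The factor $\log M$ in the next lemma is what matches the lower bound.

**Lemma 5 (Bounding the number of broken clusters).** *Fix $0<p<1$. There are $C_1,M_0$ such that, for every graph on $V$ and every $M\ge M_0$, the expected number of broken clusters at $p$ is at most $C_1n/(M\log M)$.*

### 3.3. Influence maximization on the fitted graph

A few random seeds are likely to cover the large broken clusters, and the small ones cost little.

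**Algorithm 1: GLUE$(N,M,k_0)$**

1. Collect $N$ influence samples. Let $H$ maximize their likelihood among all graphs on $V$.
2. Compute the $M$-classes of $H$ and its glued influence function.
3. Choose $k-k_0$ seeds that maximize this function.
4. Add $k_0$ independent, uniformly random seeds.

**Theorem 3.** *Fix $0<p<p'<1$ and $\epsilon>0$. There is $C$ such that, for $s\ge3$, Algorithm 1 with suitable parameters achieves $\mathsf{OPT}-\epsilon n$ in expectation from at most $n^4\exp(Cs/\log s)$ samples.*

When $k\le n/\log^2n$, the factor $n^4$ is absorbed in the exponential. In that range, Theorems 1 and 3 give $\log N^\star=\Theta(s/\log s)$ for all fixed $0<\mu\le1$ and $0<\epsilon<\mu^2/4$.

## 4. Approximation guarantees with a less contagious pilot

When $p'<p$, the amplifiers play the opposite role: they conduct in the campaign and stop the pilot. Our hard links are built from long chains of small cuts separated by amplifiers, so that a sample inspects at most one cut. A cut that fails with probability $a$ in the pilot fails with probability $a^r$ in the campaign, where
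$$r=\frac{\log(1-p)}{\log(1-p')}>1.$$
A chain of nearly $n$ cuts is therefore sensitive to pilot failures of probability near $n^{-1/r}$. Seeing a given cut fail takes about $n^{1+1/r}$ samples. If $r$ is not an integer, we can choose the cut sizes so that pooling observations across cuts does not help.

**Theorem 4.** *Fix $0<p'<p<1$, $0<\mu\le1$, $0<\epsilon<\mu^2/4$ and $\zeta>0$, and let $k=1$. For all large $n$, we have $N^\star>n^{1+1/r-\zeta}$ if $r$ is not an integer, and $N^\star>n^{1-\zeta}$ if it is.*

For the upper bound, Lemma 3 applies directly with $\rho=p$. Every graph behaves like one with $O(n\log n)$ edges, so we fit a graph of that size and seed it optimally.

**Theorem 5.** *Fix $0<p'<p<1$ and $\epsilon>0$. For every $k$, there is an algorithm that achieves $\mathsf{OPT}-\epsilon n$ in expectation from $O(n^2\log^6n)$ samples, with a constant independent of $k$.*

## 5. Discussion and future directions

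The safe direction for a pilot depends on what is recorded. If edges are recorded, a more contagious pilot can be thinned. If only adopters are recorded, the worst-case cost of finding one seed is logarithmic at $p'=p$, polynomial below $p$, and $\exp(\Theta(n/\log n))$ above $p$.

Our results leave some questions open. For a given pair $p'<p$, Theorems 4 and 5 do not determine the exponent, and we do not know whether integer values of $r$ are really easier. We also have not determined how small $p'-p$ must be for polynomially many samples to suffice. Finally, our algorithms use exhaustive search, and we make no claim about their efficiency.

## Appendix A. Additional related work

The amplifiers, including the iterated bridge in Theorem 2, go back to Moore and Shannon (1956). Rings of cliques, and the use of a few random seeds to cover large clusters, appear in Eckles et al. (2022), who credit the latter idea to Bateni et al. (2017). Chen et al. (2021) observe that saturated cascades can hide an edge, in an example where that edge is irrelevant to seeding.

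The bound on edges between clusters in Lemma 5 is a form of the sampling lemma of Karger et al. (1995). The reweighting identity in Lemma 3 resembles interaction screening for Ising models (Vuffray et al. 2016). Theorem 4 uses moment matching, as in Wu and Yang (2016). A similar distinction between integer and noninteger orders occurs in the estimation of Rényi entropy (Acharya et al. 2017).

## Appendix B. Proofs and supporting details

We use two classical theorems.

**Cut trees (Gomory and Hu 1961).** For every graph on $V$, there is a weighted tree on $V$ with two properties. Deleting a tree edge splits $V$ into the sides of a cut whose size is the weight of that edge. The smallest cut separating two nodes has size equal to the least weight on their tree path.

**Path packing (Lovász 1976, Cherkassky 1977).** Let $T$ be a set of at least two terminals in a multigraph where every nonterminal has even degree. Let $\lambda_t$ be the size of a smallest cut separating $t$ from $T\setminus\{t\}$. Then there are $\frac12\sum_{t\in T}\lambda_t$ edge-disjoint paths, each joining two distinct terminals. Necessarily, each $t$ is an end of exactly $\lambda_t$ of them.

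We also use that a clique on $b$ nodes is disconnected at $\rho$ with probability at most
$$\sum_{1\le j\le b/2}\big(b(1-\rho)^{b/2}\big)^j=e^{-\Omega(b)},$$
uniformly for $\rho$ bounded away from zero.

### B.1. Proof of Lemma 1: Amplifiers

A *cell* is a simple graph with nonadjacent terminals that conducts with probability at most $1/9$ at $\alpha$ and at least $8/9$ at $\beta$. To build one, take $\lceil3\beta^{-j}\rceil$ parallel paths of length $j\ge2$. They fail to conduct at $\beta$ with probability at most $e^{-3}$, and conduct at $\alpha$ with probability at most $4(\alpha/\beta)^j$. A large constant $j$ gives a cell.

Take the grid on $\{0,\dots,\ell\}\times\{1,\dots,w\}$. Contract its first and last columns to two terminals, and replace each remaining edge by a cell.

A path between the terminals passes through at least $\ell$ cells, and there are at most $w3^\ell$ choices for the first $\ell$ of them. So the network conducts at $\alpha$ with probability at most $w3^\ell9^{-\ell}\le we^{-\ell}$.

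If the network does not conduct, planar duality gives a dual path from top to bottom that crosses only nonconducting cells, at least $w$ of them. There are at most $\ell3^w$ choices for the first $w$. At $\beta$, this has probability at most $\ell e^{-w}$. ∎

### B.2. Proof of Lemma 2: Hidden arcs

Expectations include the randomness of the ring network. Since $b\ge m$, we have $kb=(1+O(1/m))\,n/m$. Seeding one clique of each arc and using (i) gives
$$\mathbb E\,\mathsf{OPT}\ge kgb(1-2m\gamma)=\big(\mu/2-O(1/m)\big)n.$$

Call a node *near* if it lies in one of the $g+1$ cliques touched by its ring's arc, or is private to one of the $g+2$ links at those cliques. A fixed node is near with probability at most $(g+2)/m$. By (ii), the joint law of arcs and samples is within $\gamma$ of a law under which they are independent. Hence each seed of any algorithm is near with probability at most $(g+2)/m+\gamma$.

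Consider a ring in which no off link conducts in the campaign. A cluster there meets either at most one clique, or only cliques of the arc. The ring has at most $b$ private nodes. So every cluster has at most $(g+2)b$ nodes, and the cluster of a node that is not near has at most $2b$.

A ring has a conducting off link with probability at most $m\gamma$. Therefore
$$\mathbb E\,\Gamma(A)\le k\Big[2b+gb\Big(\frac{g+2}{m}+\gamma\Big)\Big]+m\gamma n=\big(\mu^2/4+O(1/m)\big)n.$$
It follows that $\mathbb E[\mu\,\mathsf{OPT}-\Gamma(A)]\ge(\mu^2/4-O(1/m))n$. This exceeds $\epsilon n$ for large $m$, so the guarantee fails on some graph. ∎

### B.3. Proof of Lemma 3: From one cluster to all clusters

Put $\theta=-\log(1-p')$ and $\Lambda=\log(n/\eta)\ge1$. We may assume $\Lambda^4\eta\le1$, since (1) is otherwise trivial. In this proof, $c$ and $C$ are positive constants depending only on $p'$. Clusters are taken at $p'$ until Step 5.

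Let $\phi_G(S)$ be the probability that the nonempty set $S$ is a cluster of $G$. A sample equals $(v,S)$, for $v\in S$, with probability $\phi_G(S)/n$. So the hypothesis reads
$$\sum_S|S|\Big(\sqrt{\phi_G(S)}-\sqrt{\phi_H(S)}\Big)^2\le\eta.\tag{3}$$
Call $S$ *balanced* if $e^{-\theta/2}\phi_H(S)\le\phi_G(S)\le e^{\theta/2}\phi_H(S)$. By (3),
$$\sum_{S\text{ unbalanced}}|S|\big(\phi_G(S)+\phi_H(S)\big)\le C\eta.\tag{4}$$

**Step 1: deleting a set of nodes.** Let $\phi_G^U(S)$ be the probability that $S$ is a cluster of $G-U$. It is zero if $S$ meets $U$. Otherwise, deleting $U$ only removes the requirement that the edges from $S$ to $U$ be inactive, so
$$\phi_G^U(S)=\phi_G(S)\,e^{\theta e_G(S,U)}.\tag{5}$$

Write $\Phi^U=\phi_G^U+\phi_H^U$ and $\Delta=e_G-e_H$. Call $S\subseteq V\setminus U$ *exceptional* if it is unbalanced or $\Delta(S,U)\ne0$. Let
$$X(U)=\sum_{S\text{ exceptional}}\Phi^U(S),$$
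which is at most $2n$. Call $U$ *tame* if every node outside $U$ has at most $2\Lambda/\theta$ neighbors in $U$, in each of $G$ and $H$.

Every $y\notin U$ lies in exactly one cluster, so $\sum_{S\ni y}\phi_G^U(S)=\sum_{S\ni y}\phi_H^U(S)=1$. Since $\Delta(S,U)=\sum_{y\in S}\Delta(\{y\},U)$, we obtain
$$\sum_{S\subseteq V\setminus U}\big(\phi_G^U(S)-\phi_H^U(S)\big)\Delta(S,U)=0.$$

Suppose $S$ is balanced. If $\Delta(S,U)\ge1$, then (5) gives $\phi_G^U(S)\ge e^{\theta/2}\phi_H^U(S)$. If $\Delta(S,U)\le-1$, the same holds with $G$ and $H$ exchanged. In both cases, the term for $S$ is at least $c\,\Phi^U(S)$.

If $S$ is unbalanced and $U$ is tame, the term for $S$ is at least $-(2\Lambda/\theta)|S|\Phi^U(S)$. Hence, for tame $U$,
$$X(U)\le C\Lambda\sum_{S\text{ unbalanced}}|S|\,\Phi^U(S).\tag{6}$$

**Step 2: exploring one partition.** Draw independent uniform roots $v_1,v_2,\dots$ and reveal their clusters in a single realization. A *history* of length $j$ lists the first $j$ roots and their clusters. Let $U_j$ be the union of these clusters. Given the history, the remaining clusters are distributed as those of $G-U_j$. Thus
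$$\mathbb E_G\,\phi_G^{U_j}(S)=\phi_G(S)(1-|S|/n)^j.\tag{7}$$

If $y\notin U_j$, then $U_j$ equals the union of the roots' clusters in $G-y$, and all edges from $y$ to that union are inactive. That union is independent of the edges at $y$. Therefore
$$\mathbb P_G\big[\exists\,y\notin U_j:\ e_G(\{y\},U_j)>2\Lambda/\theta\big]\le ne^{-2\Lambda}.\tag{8}$$
Both (7) and (8) also hold for $H$.

Call a history *live* if it and all its prefixes have positive probabilities under $G$ and $H$, with ratio in $[1/2,2]$. For a function $f$ of the explored set $U(z)$ of a history $z$, define
$$\langle f\rangle_j=\sum_{z\text{ live, of length }j}\sqrt{\mathbb P_G(z)\mathbb P_H(z)}\;f(U(z)).$$
Each weight is within a factor $\sqrt2$ of both $\mathbb P_G(z)$ and $\mathbb P_H(z)$. Apply (6), (7) and (4) to tame sets, and (8) to the others. This gives, for every $j$,
$$\langle X\rangle_j\le C\Lambda\eta+Cn^2e^{-2\Lambda}\le C\Lambda\eta.\tag{9}$$

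**Step 3: comparing the explorations.** Given a live history with explored set $U$, the two laws of the next step have squared Hellinger distance
$$D(U)=\frac1{2n}\sum_S|S|\Big(\sqrt{\phi_G^U(S)}-\sqrt{\phi_H^U(S)}\Big)^2.$$
Stop after $J$ steps, or earlier if the history ceases to be live. Telescoping $\sum\sqrt{\mathbb P_G\mathbb P_H}$ over the steps shows that the stopped histories have squared Hellinger distance exactly $\sum_{j<J}\langle D\rangle_j$. We split this sum into three parts.

*Sets that are not exceptional.* Both probabilities in (5) are multiplied by the same factor. Sets with $\phi_G(S)=0$ contribute nothing. For the others, the square in $D(U)$ equals $\phi_G^U(S)\big(1-\sqrt{\phi_H(S)/\phi_G(S)}\big)^2$. Use (7), the identity $\sum_{j\ge0}(|S|/n)(1-|S|/n)^j=1$, and (3). The total is at most $\eta$.

*Exceptional sets with $|S|\le2\Lambda n/(j+1)$.* Bound the square by $\Phi^U(S)$. By (9), the total is at most
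$$\sum_{j+1\le2\Lambda n}\frac{\Lambda}{j+1}\langle X\rangle_j\le C\Lambda^3\eta.$$

*The remaining exceptional sets.* Here $j>2\Lambda n/|S|-1$. Bound the square by $\Phi^U(S)$, apply (7), and sum the geometric tail. The total is at most
$$e^{1-2\Lambda}\sum_S\big(\phi_G(S)+\phi_H(S)\big)\le2ne^{1-2\Lambda}\le C\eta.$$

So the stopped histories have squared Hellinger distance at most $C\Lambda^3\eta$, for every $J$. A stopped history that is not live satisfies $(\sqrt{\mathbb P_G}-\sqrt{\mathbb P_H})^2\ge c(\mathbb P_G+\mathbb P_H)$. Hence
$$\mathbb P_G[\text{the history ever ceases to be live}]\le C\Lambda^3\eta.\tag{10}$$

Couple the stopped histories using $\mathrm{TV}\le\sqrt{2\,\mathrm{Hel}^2}$. When they agree and are live, the full histories of length $J$ agree. As $J\to\infty$, the history reveals the whole partition, so
$$\mathrm{TV}(\Pi_G^{p'},\Pi_H^{p'})\le C\Lambda^{3/2}\sqrt\eta.\tag{11}$$

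**Step 4: edges between clusters.** Let $E_j$ be the event that some cluster $S$ disjoint from $U_j$ has $\Delta(S,U_j)\ne0$. By (9) and (10), $\mathbb P_G(E_j)\le C\Lambda^3\eta$ for every $j$. The same bound holds when $j$ is replaced by an independent Poisson variable $j_i$ of mean $n2^{-i}$. Given the partition, each cluster $T$ then lies in $U_{j_i}$ independently, with probability $1-\exp(-2^{-i}|T|)$.

Let $B$ be the event that two distinct clusters $S,S'$ have $\Delta(S,S')\ne0$. Fix a partition in $B$ and such a pair with $|S|\le|S'|$. Choose $i$ with $2^i\le|S'|<2^{i+1}$.

The cluster $S$ is unexplored with probability at least $e^{-2}$. Given the status of every cluster other than $S'$, at least one of the two statuses of $S'$ then makes $\Delta(S,U_{j_i})\ne0$. Each status has probability at least $e^{-2}$. Therefore
$$\mathbb P_G(B)\le e^4\sum_{0\le i\le\log_2n}\mathbb P_G(E_{j_i})\le C\Lambda^4\eta.\tag{12}$$

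**Step 5: raising the probability.** The partition at $\rho$ is obtained from the one at $p'$ by activating each edge between distinct clusters with probability $(\rho-p')/(1-p')$. Its conditional law depends only on the clusters and the numbers of edges between them. By (11) and (12), these can be coupled to agree for $G$ and $H$, except with probability $C\Lambda^2\sqrt\eta$. ∎

### B.4. Proofs of Theorems 1 and 2: Hardness with a more contagious pilot

*Theorem 1.* Take $m$ from Lemma 2. Apply Lemma 1 with
$$\alpha=p,\qquad\beta=p',\qquad\ell=\lceil2\log s\rceil,\qquad w=\lfloor c_1s/\log s\rfloor.$$
Choose $c_1\le1$ small enough that the amplifier has at most $b/m$ nodes. The off link is this amplifier, with one terminal in each of its two cliques. The on link also contains all $b^2$ edges between the cliques.

At $p$, an off link conducts with probability at most $we^{-\ell}\le1/s$. Cliques and on links fail with probability $e^{-\Omega(b)}$. So (i) holds for large $s$.

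For (ii), couple each sample with a sample from the all-off graph, using the same root and the same states on common edges. Suppose that, in the root's ring, all cliques are connected and all amplifiers conduct. Then every extra edge has both ends in one cluster of the all-off graph, and the two samples coincide. This fails with probability at most
$$m\big(\ell e^{-w}+e^{-\Omega(b)}\big)\le\exp(-2cs/\log s)$$
for some $c>0$. A union bound gives (ii) for $N=\lfloor\exp(cs/\log s)\rfloor$ and large $s$. ∎

*Theorem 2.* We change the cell in B.1. The *bridge* is $K_4$ with the edge between its two terminals removed. At probability $\frac12+u$, it conducts with probability $\frac12+f(u)$, where
$$f(u)=\tfrac{13}{8}u-3u^3+2u^5.$$
The function $f$ is odd and satisfies $f(u)>u$ on $(0,\frac12)$. It also satisfies $f(u)\ge1.6u$ on $[0,0.09]$.

Replacing every edge by a bridge iterates $f$ and multiplies the number of edges by five. After $\log_{1.6}(n^{1/4})+O(1)$ iterations, we have a cell for $\alpha=p$ and $\beta=p'$. It has $O(n^{0.86})$ nodes, because $\log5/(4\log1.6)<0.86$.

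Take $\ell=\lceil2\log n\rceil$ and $w=\lceil n^{0.13}\rceil$. The amplifier has $o(n)$ nodes, and (i) holds as before. The coupling fails on each sample with probability $O(e^{-n^{0.13}}\log n)$. This gives (ii) for $N=\lfloor\exp(n^{1/8})\rfloor$. ∎

### B.5. Proof of Lemma 4: Recovering the classes

Write $\partial_G(A)=e_G(A,V\setminus A)$. The set $A$ is a union of clusters with probability $(1-p')^{\partial_G(A)}$. If $\partial_G(A)\ne\partial_H(A)$ and the smaller is at most $2M$, the two probabilities differ by at least $p'(1-p')^{2M}$. So the graphs agree on the size of every cut that has at most $2M$ edges in either of them. In particular, they have the same $M$-classes.

Root a cut tree of $G$. Let $\mathcal F$ consist of $V$ and the node sets below the tree edges of weight less than $M$. Any two members of $\mathcal F$ are nested or disjoint, and each has $\partial_G<M$. The classes are the components left after deleting these tree edges. So their indicators lie in the span of the indicators of $\mathcal F$.

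Consider the bilinear form
$$L_G(f,h)=\sum_{uv\in E(G)}(f(u)-f(v))(h(u)-h(v)).$$
For $A,A'\in\mathcal F$,
$$\partial_G(A\triangle A')=\partial_G(A)+\partial_G(A')\pm2L_G(\mathbf 1_A,\mathbf 1_{A'}),$$
with a plus sign for disjoint sets and a minus sign for nested ones. The same identity holds in $H$. All three cuts have fewer than $2M$ edges in $G$, so $L_G$ and $L_H$ agree on the span. For distinct classes $Y$ and $Z$, we have $e_G(Y,Z)=-L_G(\mathbf 1_Y,\mathbf 1_Z)$, and likewise in $H$. ∎

### B.6. Proof of Lemma 5: Bounding the number of broken clusters

Let each edge become active at an independent exponential time of mean one. Probability $p$ corresponds to time $\tau=-\log(1-p)$.

Let $D(t)$ count the edges between distinct clusters at time $t$, and put $D=D(\tau/2)$. Clusters merge at rate $D(t)$, there are fewer than $n$ mergers, and $D(t)$ is nonincreasing. Hence $\mathbb ED\le2n/\tau$.

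For $i\ge0$, set $t_i=\tau(1+2^{-i})/2$, and let $J_i$ count the broken clusters at time $t_i$. We must bound $\mathbb EJ_0$. Put
$$u_i=1-\exp(-\tau2^{-i-2}),\qquad \ell_i=\frac{\log M}{2\log(1/u_i)}.$$
Then $u_i^{\ell_i}=M^{-1/2}$. Also $\ell_i\le C\log M$ and $1/\ell_i\le C(i+1)/\log M$, where $C$ depends only on $p$.

Condition on the process up to time $t_{i+1}$. Contract its clusters and discard loops. The resulting multigraph has at most $D$ edges. Each becomes active by time $t_i$ independently, with probability $u_i$. Call the broken clusters *terminals*.

A terminal contains a proper part of some class, and the rest of that class lies in other terminals. So every cut separating it from the other terminals has at least $M$ edges. If there are any terminals, double every edge and apply the path packing theorem. We obtain paths between distinct terminals that use each original edge at most twice. Every terminal is an end of at least $2M$ of these paths.

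Call a path *long* if it has more than $\ell_i$ edges, and *short* otherwise. There are at most $2D/\ell_i$ long paths. So at most $4D/(M\ell_i)$ terminals are ends of more than $M$ long paths.

Every other terminal is an end of at least $M$ short paths. A short path shares edges with at most $\ell_i$ other paths, so we can select at least $M/(\ell_i+1)$ of them that are pairwise edge-disjoint. Each becomes fully active with probability at least $M^{-1/2}$. Hence this terminal is joined to no other terminal at time $t_i$ with probability at most
$$\exp\big(-\sqrt M/(\ell_i+1)\big)\le1/3,$$
provided $M\ge M_0$. The constant $M_0$ does not depend on $i$.

Every broken cluster at time $t_i$ contains a terminal, since a union of unbroken clusters is unbroken. If $Y$ terminals are joined to no other terminal, then $J_i\le(J_{i+1}+Y)/2$. Consequently,
$$\mathbb EJ_i\le\frac23\,\mathbb EJ_{i+1}+\frac{2\,\mathbb ED}{M\ell_i}\le\frac23\,\mathbb EJ_{i+1}+\frac{C'(i+1)n}{M\log M}.$$
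Iterating this inequality proves the lemma, because $J_i\le n$ and $\sum_i(i+1)(2/3)^i<\infty$. ∎

### B.7. Proof of Theorem 3: The matching upper bound

We prove a loss of $3\epsilon n$ for $\epsilon<1$. Rescaling $\epsilon$ then gives the theorem.

Choose $M=\lceil C_2s/\log s\rceil$, with $C_2$ large enough that $M\ge M_0$ and $C_1n/(M\log M)\le\epsilon^2k$. Set
$$\eta=\frac{c(1-p')^{8M}}{n},\qquad N=\Big\lceil\frac{2n}{\eta}\big(n^2+\log(1/\epsilon)\big)\Big\rceil,\qquad k_0=\lfloor\epsilon k\rfloor.$$
Then $N\le n^4e^{O(M)}$.

Since $\log^2y=O(y^{1/4})$ for $y\ge1$, the right side of (1) is $O((n\eta)^{1/4})$. For a small constant $c$, this is less than $p'(1-p')^{2M}$. By (2) and Lemma 4, the algorithm computes the glued function $\Gamma^*$ of the true graph with probability at least $1-\epsilon$.

On this event, submodularity shows that the set $A$ chosen in step 3 satisfies
$$\Gamma^*(A)\ge(1-k_0/k)\max_{|A'|\le k}\Gamma^*(A')\ge\mathsf{OPT}-\epsilon n.$$
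A node that $A$ reaches with gluing, but that the final seeds miss without gluing, lies in a broken cluster containing no random seed.

For a broken cluster of size $y$, the expected number of nodes missed by the random seeds is at most $ye^{-yk_0/n}$. This is at most $n/(\epsilon k)$. Indeed, if $k_0=0$ then $\epsilon k<1$. Otherwise $k_0\ge\epsilon k/2$, and $ye^{-yk_0/n}\le n/(ek_0)$.

By Lemma 5, the expected loss from broken clusters is at most $\epsilon^2k\cdot n/(\epsilon k)=\epsilon n$. Failure to recover $\Gamma^*$ costs at most another $\epsilon n$. ∎

### B.8. Proof of Theorem 4: Hardness with a less contagious pilot

We may assume $\zeta<1/r$. Take $m$ from Lemma 2 and put $q=1-p'$, so that $1-p=q^r$. Let $d=r$ if $r$ is an integer, and $d=\lceil6/\zeta\rceil$ otherwise.

**Two laws with matching moments.** For $0\le i\le d$, let $\sigma_i=\prod_{j\ne i}(q^i-q^j)^{-1}$, where $j$ ranges over $\{0,\dots,d\}$. By the mean value theorem for divided differences, every smooth $f$ satisfies
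$$\sum_i\sigma_if(q^i)=f^{(d)}(\xi)/d!$$
for some $\xi\in[q^d,1]$. This is zero for $f(x)=1,x,\dots,x^{d-1}$, and nonzero for $f(x)=x^r$.

Normalize the positive and negative parts of $\sigma$. This gives two laws, "on" and "off", for an index $I\in\{0,\dots,d\}$. They have equal values of $\mathbb Eq^{jI}$ for integers $0\le j<d$, and different values of $\kappa=\mathbb Eq^{rI}$. Label them so that $\kappa_{\rm on}<\kappa_{\rm off}$.

For a large constant $\lambda$, the integer $W=\lceil e^{\lambda(\kappa_{\rm on}+\kappa_{\rm off})/2}\rceil$ satisfies
$$(1-e^{-\lambda\kappa_{\rm on}})^W<\gamma/2,\qquad We^{-\lambda\kappa_{\rm off}}<\gamma/2.\tag{13}$$

**The links.** Choose an integer $t$ such that $a=q^t=\Theta(n^{-(1-\zeta/2)/r})$. Put $J=\lceil\lambda a^{-r}\rceil=\Theta(n^{1-\zeta/2})$.

A *joint* consists of two cliques of $\lceil C\log n\rceil$ nodes, with a matching of $t+I$ edges between them. A *chain* places $J$ joints in series, with an amplifier between consecutive joints and one at each end. The amplifiers come from Lemma 1 with $\alpha=p'$, $\beta=p$ and $\ell=w=\lceil10\log n\rceil$. Their terminals are fixed nodes of the cliques they connect.

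A link consists of $W$ chains in parallel. The indices $I$ of its joints are drawn independently from the on law or the off law, according to the version of the link. The link has $O(J\log^2n)=o(n)$ private nodes.

**Condition (i).** Take $C$ large. At $p$, with probability at least $1-n^{-8}$, all cliques are connected and all amplifiers conduct. The matching of a joint has no active edge with probability $\mathbb Eq^{r(t+I)}=\kappa a^r$, independently across joints. So a chain conducts with probability
$$(1-\kappa a^r)^J+o(1)=e^{-\lambda\kappa}+o(1).$$
Condition (i) follows from (13).

**Condition (ii).** At $p'$, with probability at least $1-n^{-8}$, all cliques are connected and no amplifier conducts. Call this the *typical* event.

The *neighborhood* of a joint consists of the joint and its two adjacent amplifiers. It has at most $z=O(\log^2n)$ nodes. The *failure bit* of a joint records whether its matching has no active edge. On the typical event, a sample is determined by its root, the states of the edges outside the matchings, and the failure bits of the joints whose neighborhoods contain the root. Only the law of these bits depends on the arc.

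Condition on the $N$ roots. A joint with $T$ roots in its neighborhood contributes $T$ bits. Given its index, they are independent with mean $y=aq^I\le a$. A pattern with $j$ ones therefore has probability
$$\mathbb E\,y^j(1-y)^{T-j}=\sum_{i\ge j}(-1)^{i-j}\binom{T-j}{i-j}\mathbb Ey^i.$$
The moments with $i<d$ agree under the two laws, and the others differ by at most $a^i$. Summing over patterns, the two laws of the bits are within total variation distance $\sum_{i\ge d}\binom Ti(2a)^i$.

Averaging over the roots gives $\mathbb E\binom Ti\le(Nz/n)^i/i!$. There are $O(a^{-r})$ joints, and their bits are independent given the roots. So if $aNz/n\le1$, the distance in (ii) is at most
$$2Nn^{-8}+O\big(a^{-r}(aNz/n)^d\big).$$

Suppose $r$ is not an integer and $N\le n^{1+1/r-\zeta}$. Then $aNz/n\le n^{-\zeta/3}$ for large $n$, and the bound is $O(1/n)$. Suppose instead that $r=d$ and $N\le n^{1-\zeta}$. Then the second term is $O((Nz/n)^r)=o(1)$. In both cases Lemma 2 applies. ∎

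### B.9. Proof of Theorem 5: The nearly quadratic upper bound

We first construct a sparse subgraph $G'$ of $G$. Process the edges in any order. Keep an edge if, in the graph of previously kept edges, its ends are disconnected at $p'$ with probability greater than $n^{-5}$. A union bound over the discarded edges gives
$$\mathrm{TV}(\Pi_G^\rho,\Pi_{G'}^\rho)\le n^{-3}\qquad\text{for all }\rho\ge p'.\tag{14}$$

To count the kept edges, let $R=\lceil5\log n\rceil$ and $p_0=1-(1-p')^{1/R}=\Theta(1/\log n)$. A realization at $p'$ is the union of $R$ independent realizations at $p_0$. So a disconnection probability at $p'$ is at most the $R$th power of the one at $p_0$. It follows that the ends of each kept edge are disconnected at $p_0$, among the earlier kept edges, with probability at least $1/e$.

Insert the kept edges in order, each active with probability $p_0$. Each one merges two clusters with probability at least $p_0/e$, and there are fewer than $n$ mergers. Thus $G'$ has at most $en/p_0=O(n\log n)$ edges.

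Let $\mathcal H$ be the class of graphs on $V$ with at most $en/p_0$ edges, so that $\log|\mathcal H|=O(n\log^2n)$. Put $\eta=c/\log^4n$, with $c$ small enough that the right side of (1) is at most $\epsilon/4$ for large $n$. Take
$$N=\big\lceil(2n/\eta)\log(n|\mathcal H|)\big\rceil=O(n^2\log^6n)$$
samples. Let $H$ maximize their likelihood in $\mathcal H$, and output an optimal seed set for $H$ at $p$.

By (14), the samples can be coupled with samples from $G'\in\mathcal H$, except with probability $Nn^{-3}=o(1)$. By (2) and (14), with probability $1-o(1)$,
$$\mathrm{TV}(\Pi_G^p,\Pi_H^p)\le\epsilon/4+n^{-3}.$$
On this event, the influence functions of $G$ and $H$ differ by at most $(\epsilon/4+o(1))n$ on every seed set. The expected loss is at most $(\epsilon/2+o(1))n$, which is below $\epsilon n$ for large $n$. ∎
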